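# ON POSTERIOR CONSISTENCY FOR THE DENSITY AND THE PARAMETERS OF A SELECTION MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a selection model, draws from a parametric population are retained with a probability given by an unknown nondecreasing weight function. For Dirichlet process priors on this function, Lee (2001) obtained weak consistency for the law of the retained data. We prove consistency at every weight function, in total variation and with a rate. We then consider the population parameter itself. For a normal population, and a prior with tail $\exp(-\kappa N^\beta)$ on the unknown number $N$ of draws, the posterior of the mean and variance is consistent at every truth if and only if $1/3\le\beta<1$. Under priors with polynomial tails it can be inconsistent even for probit selection, although the model is identifiable.

*Key words and phrases:* Contraction rate, Dirichlet process, population size, posterior inconsistency, selection model.

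## 1. Introduction

Let $N$ independent values be drawn from a density $f_\theta$, and let a value $x$ be recorded with probability $w(x)$, where $w$ is nondecreasing. Only the recorded values are seen, and $\theta$, $w$ and $N$ are unknown. Sun and Woodroofe (1997) proved the consistency of a penalized maximum likelihood estimator in this setting, and Rufibach (2011) used monotone weights to model publication bias. Lee and Berger (2001) placed a Dirichlet process prior on $w$. They noticed that the likelihood can have a second mode, at which $w$ is almost constant.

The closest earlier result is that of Lee (2001), who showed that the posterior for the law of the recorded values is weakly consistent. For continuous data he required the true weight function to be continuous and positive, with restrictions on its left tail. He also required $\int f_{\theta_0}/\alpha^2<\infty$, where $\alpha(x)$ is the distribution function of the base measure. He pointed out that his theorems do not give consistency for $(\theta,w)$. For the related problem of a monotone density, where there is no parameter $\theta$, Salomond (2014) obtained the contraction rate $(\log n/n)^{1/3}$.

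In this paper we first strengthen Lee's theorems. The conditions on the true weight function are removed, and the moment of $\alpha^{-2}$ is replaced by a moment of $|\log\alpha|$. Under mild further conditions, convergence holds in total variation and at Salomond's rate, with no tail condition on the prior for $\theta$.

We then turn to $\theta$, $w$ and $N$. Here the tail of the prior on $N$ is decisive. A tail $\exp(-\kappa N^\beta)$ with $1/3<\beta<1$ gives consistency for all three in a general class of models. Such a prior plays the part of the penalty of Sun and Woodroofe (1997). In the normal model, $\theta$ is always recovered exactly when $1/3\le\beta<1$. In particular, with the priors of Lee's own normal example, the posterior can leave a neighborhood of $\theta_0$ and overestimate $N$ by an unbounded factor. Other failures of Dirichlet priors were found by Diaconis and Freedman (1986) for a location parameter, and by Linero (2026) for heavy-tailed priors on the total mass. In our example the density is estimated consistently, but a wrong $\theta$ explains it with fewer jumps of $w$.

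## 2. Notation and Models

### 2.1. The selection model

The sample space $\mathcal X$ is either $(a,\infty)$, $-\infty\le a<\infty$, with Lebesgue measure $\nu$, or $\{a,a+1,\dots\}$ with counting measure $\nu$. The set $\Theta$ is open in a Euclidean space, and each $f_\theta$ has support $\mathcal X$. Write $F_\theta$ for the corresponding law and $\bar F_\theta(x)=F_\theta[x,\infty)$.

A weight function is any nondecreasing $w:\mathcal X\to[0,1]$ with supremum one. It may have jumps, vanish on an interval, or be constant. A recorded value has law $P_{\theta,w}$, with density
$$p_{\theta,w}=wf_\theta/v,\qquad v=v(\theta,w)=\int wf_\theta\,d\nu .$$
The truth is $(\theta_0,w_0)$, and $f_0,F_0,v_0,p_0,P_0,E_0$ refer to it. We put $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The same supremum over unions of at most $\ell$ intervals is denoted by $d_\ell(P,Q)$.

### 2.2. Sampling plans

In the binomial plan the true number of draws $N_0$ is fixed and unknown. In the negative binomial plan the number $n$ of recorded values is fixed, and $N_0$ is the unobserved number of draws needed to obtain them. Both plans are realized on one infinite sequence of draws. The recorded values $X_1,X_2,\dots$ are then i.i.d. $P_0$, and $n/N_0\to v_0$ a.s. It is therefore enough to take limits as $n\to\infty$.

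### 2.3. The prior distribution

The prior on $(\theta,w)$ is $\lambda=\pi\times\int D_{\alpha_\eta}\,\mu(d\eta)$. Here $\pi$ and $\mu$ are probability measures, and $D_\alpha$ is the Dirichlet process with finite base measure $\alpha$. A single Dirichlet process corresponds to a degenerate $\mu$. We write $\alpha(x)=\alpha\{y:y\le x\}$. Independently, in the binomial plan,
$$\pi_1(N)\propto N^{-\gamma}\exp(-\kappa N^\beta),\qquad \gamma\ge1,\ \kappa>0,\ \beta\ge0 .$$
The priors in Lee (2001) are those with $\beta=0$.

Let $h(x)=x^{1-\gamma}e^{-\kappa x^\beta}$ and $R_n=\prod_{i\le n}(p_{\theta,w}/p_0)(X_i)$. Let $N_{n,v}$ be the number of Bernoulli$(v)$ trials needed for $n$ successes. Since $\binom Nn=\frac Nn\binom{N-1}{n-1}$, the posterior is
$$\Pi_n(d\theta,dw,N)\propto h(N)\Pr(N_{n,v}=N)\,R_n\,\lambda(d\theta,dw).\tag{1}$$
Summing over $N$ gives
$$\Pi_n(B)=\frac1{Z_n}\int_Bm_n(v)R_n\,d\lambda,\qquad m_n(v)=Eh(N_{n,v}),\quad Z_n=\int m_n(v)R_n\,d\lambda.\tag{2}$$
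The negative binomial plan gives the same posterior as $\gamma=1$, $\beta=0$ (Bayarri and DeGroot (1990)), so it needs no separate treatment.

## 3. Main Results

**Definition 1.** A quantity $g$ *tends to $g_0$ in the posterior* if $\Pi_n(g\in U)\to1$ a.s. for every neighborhood $U$ of $g_0$.

Define
$$\rho(\theta)=\int f_0\Big|\log\frac{f_0}{f_\theta}\Big|d\nu,\qquad \Delta_t(\theta)=\sup_{x\in\mathcal X,\,x\le t}\Big|\log\frac{\bar F_\theta(x)}{\bar F_0(x)}\Big| .$$

**General Assumptions**

A1: For all $\eta$ in a set of positive $\mu$-probability, $\alpha_\eta$ has support $\mathcal X$ and $\int|\log\alpha_\eta(x)|\,dP_0(x)<\infty$.

A2: $\pi(\rho<\delta)>0$ for every $\delta>0$.

**Additional Assumptions for Total Variation**

B1: $\sup_\eta\alpha_\eta(\mathcal X)<\infty$.

B2: For some $r$, every set $\{f_\theta>cf_0\}$ with $\theta\in\Theta$, $c\ge0$ is a union of at most $r$ intervals.

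**Additional Assumptions for Rates** (for some $c,d>0$)

Q1: For all $\eta$ in a set of positive $\mu$-probability, $\alpha_\eta(I)\ge cF_0(I)^d$ for every interval $I$ in the continuous case, and $\alpha_\eta\{x\}\ge c\bar F_0(x-1)^d$ for every $x$ in the discrete case.

Q2: $\pi(\rho<\delta)\ge c\delta^d$ for $0<\delta<1$.

**Additional Assumptions for the Parameters**

T1: $\inf_{\theta\notin U}\Delta_t(\theta)\to\infty$ as $t\to\infty$, for every neighborhood $U$ of $\theta_0$.

T2: $\|F_\theta-F_0\|\to0$ as $\theta\to\theta_0$.

Because $p_0\le f_0/v_0$, the integral in A1 is finite for every $w_0$ once $\int|\log\alpha_\eta|\,dF_0<\infty$. In particular Q1 implies A1. No other assumption involves $w_0$.

**Theorem 1.** *Let $\beta<1$ and assume A1 and A2. Then $d_1(P_{\theta,w},P_0)\to0$ and $vN/n\to1$ in the posterior. In particular, the posterior is weakly consistent at $P_0$.*

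This contains Theorems 1–3 of Lee (2001). His conditions G1 and C4 (G1 alone in the discrete case) imply A1, and his G2 and G3 imply A2. His C1–C3 and D1 are not needed. The next result shows that the moment in A1 cannot be weakened in a theorem that covers mixtures. We do not claim that it is necessary for a single Dirichlet process.

**Proposition 1.** *Consider the continuous case and the negative binomial plan, with $f_\theta\equiv f_0$ and $w_0$ strictly increasing. Suppose that $\alpha_1$ has support $\mathcal X$ and $\int|\log\alpha_1|\,dP_0=\infty$. Then for some $\alpha_2$ the prior $(D_{\alpha_1}+D_{\alpha_2})/2$ gives a posterior that is not weakly consistent.*

**Theorem 2.** *Let $\beta<1$ and assume A1, A2, B1 and B2. Then $\|P_{\theta,w}-P_0\|\to0$ in the posterior. If Q1 and Q2 also hold, then for some $M$,*
$$\Pi_n\Big(\|P_{\theta,w}-P_0\|>M\big\{(\log n/n)^{1/3}+n^{(\beta-1)/2}\big\}\Big)\to0\quad a.s.$$

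**Theorem 3.** *Let $1/3<\beta<1$ and assume Q1, Q2, T1 and T2. Then, in the posterior,*
$$\theta\to\theta_0,\qquad\int|w-w_0|\,dF_0\to0,\qquad N/N_0\to1 .$$

**Poisson Example.** Let $f_\theta$ be Poisson with mean $\theta$, let $\pi$ be a gamma law, and let $\alpha_\eta=A\cdot Geometric(\eta)$ with any $\mu$ on $(0,1)$. Conditions B1, B2, Q2 and T2 are immediate. Q1 holds because Poisson tails are lighter than geometric ones. T1 holds because $\bar F_\theta(x)$ is monotone in $\theta$ and $\bar F_\theta(x)/\bar F_0(x)\sim e^{\theta_0-\theta}(\theta/\theta_0)^x$. Thus Theorems 1–3 apply at every truth.

**Normal Example.** Let $f_\theta$ be the $N(\xi,\sigma^2)$ density, $\theta=(\xi,\sigma)\in\mathbb R\times(0,\infty)$, and let $\pi$ have a positive continuous density. Let $\alpha_\eta=A\cdot N(\eta_1,\eta_2^2)$ with any $\mu$. Lemma 8 verifies all the assumptions at every truth. For a fixed base measure, Lee's theorem required $\eta_2^2>2\sigma_0^2$. In this model the priors $\pi_1$ that recover $\theta$ can be determined exactly.

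**Theorem 4.** *In the Normal Example the following hold.*

(a) *If $1/3\le\beta<1$, then $\theta\to\theta_0$ in the posterior, for every $(\theta_0,w_0)$.*

(b) *If $\beta<1/3$ or $\beta\ge1$, then for every $\theta_0$ and every compact $K\subset\Theta$ there is a $w_0$ with $\Pi_n(\theta\in K)\to0$ a.s. For $\beta<1/3$, $w_0$ can be taken to be a normal distribution function.*

(c) *Let $\beta<1/3$ and $w_0(x)=\Phi(s(x-\xi_0)/\sigma_0)$, so that $v_0=1/2$. If $s>0$ is small enough, then $\Pi_n(\theta\in U)\to0$ a.s. for some neighborhood $U$ of $\theta_0$, and $N/N_0\to\infty$ in the posterior.*

**Remark.** Parts (b) and (c) cover the negative binomial plan and all of Lee's priors on $N$. The failure is not one of identifiability: by Lemmas 7 and 8, $P_{\theta,w}=P_0$ forces $\theta=\theta_0$. The choice $\beta=1/3$ gives both consistency for $\theta$ and the rate $(\log n/n)^{1/3}$ for the density. Consistency for $w$ and $N$ at this endpoint is left open.

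## 4. Proofs of Results

We use tests and sets of negligible prior mass, as in Schwartz (1965), Barron, Schervish and Wasserman (1999), and Ghosal, Ghosh and van der Vaart (2000). Like Salomond (2014), we avoid full Kullback–Leibler neighborhoods by controlling the likelihood only over the range of the data. The negative results compare the mass near the truth with a lower bound on $Z_n$, as in Castillo (2008).

"Eventually" means almost surely for all large $n$. Put $b_n=n^{1/3}(\log n)^{2/3}$ and $\Lambda_n(B)=\int_BR_n\,d\lambda$. For nonrandom sets $B_n$ and densities $p_n^*$, Markov's inequality and the Borel–Cantelli lemma give, eventually,
$$\Lambda_n(B_n)\le n^2\lambda(B_n),\tag{3}$$
$$\prod_{i\le n}\frac{p_n^*}{p_0}(X_i)\ge n^{-2}\Big(\int\frac{p_0^2}{p_n^*}\,d\nu\Big)^{-n}.\tag{4}$$

We need the following form of the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5). It applies because unions of $\ell$ intervals pick out at most $(n+1)^{2\ell}$ subsets of $n$ points.

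**Theorem 5.** (*Vapnik–Chervonenkis*) *If $\mathbb P_n$ is the empirical law of $n$ independent draws from $P$, then $\Pr\{d_\ell(\mathbb P_n,P)>t\}\le8(n+1)^{2\ell}e^{-nt^2/32}$.*

The proofs of Lemmas 1 and 8 and of Proposition 1 are in the appendix.

**Lemma 1.** *The function $m_n$ is nondecreasing and at most one. For $0<\epsilon<1$ there is $c>0$ such that, for large $n$ and uniformly in $v\in(0,1]$, $\Pr(|vN_{n,v}/n-1|>\epsilon)\le2e^{-cn}$ and*
$$\tfrac12h\big((1+\epsilon)n/v\big)\le m_n(v)\le h\big((1-\epsilon)n/v\big)+2e^{-cn}.$$

**Lemma 2.** *If $nt_n^2\ge200\,\ell_n\log n$, then eventually $\Lambda_n\{d_{\ell_n}(P_{\theta,w},P_0)>2t_n\}\le e^{-nt_n^2/200}$.*

**Proof.** Call the set $B_n$, and let $\chi_n$ be the indicator of $d_{\ell_n}(\mathbb P_n,P_0)>t_n$. By Theorem 5, both error probabilities of this test of $P_0$ against $B_n$ are at most $8e^{-nt_n^2/64}\le8n^{-3}$ for large $n$. Hence $\chi_n=0$ eventually, and $E_0(1-\chi_n)\Lambda_n(B_n)\le8e^{-nt_n^2/64}$. As in (3), eventually $\Lambda_n(B_n)\le n^2e^{-nt_n^2/64}\le e^{-nt_n^2/200}$. ∎

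The next lemma shows that only a few jumps of $w$ matter. Its bound is uniform in $\theta$, however small $v$ may be. This is why no tail condition on $\pi$ is needed.

**Lemma 3.** *Assume B1, and let $n^{1/4}\le k=k_n\le n$. There are sets $S_n$ such that $\Lambda_n(S_n^c)\le n^{-k/10}$ eventually, and every $(\theta,w)\in S_n$ satisfies $\|P_{\theta,w}-P_{\theta,\tilde w}\|\le1/n$ for some step weight function $\tilde w$ with at most $k$ jumps.*

**Proof.** Fix $\theta$ and $\alpha=\alpha_\eta$, and let $A$ be the supremum in B1. By the gamma representation (Ferguson (1973)), $w(x)\propto\sum_js_j1\{x\ge z_j\}$, where the $(s_j,z_j)$ form a Poisson process with intensity $s^{-1}e^{-s}ds\,\alpha(dz)$. Thus $P_{\theta,w}$ is a mixture of the laws $F_\theta(\cdot\mid[z_j,\infty))$, with weights proportional to $y_j=s_j\bar F_\theta(z_j)$. Label the points so that $y_1>y_2>\cdots$, and let $\tilde w$ retain the first $k$ of them. Then
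$$\|P_{\theta,w}-P_{\theta,\tilde w}\|\le V:=\sum_{j\ge k}y_{j+1}/y_1 .$$

The expected number of $y_j$ above $y$ is
$$H(y)=\int\int_{y/\bar F_\theta(z)}^\infty s^{-1}e^{-s}\,ds\,\alpha(dz).$$
This function decreases continuously and strictly from $\infty$ to $0$. The $H(y_j)$ are therefore the arrival times of a unit Poisson process, as in Ferguson and Klass (1972). Also $H(y')-H(y)\le A\log(y/y')$ for $y'<y$. Hence $y_{j+1}/y_1\le e^{-\Gamma_j/A}$, where $\Gamma_j\sim Gamma(j,1)$. For $u\ge1$, Minkowski's inequality gives
$$(EV^u)^{1/u}\le\sum_{j\ge k}(1+u/A)^{-j/u}\le u(A+1)(1+u/A)^{-k/u}.$$
The last step uses $1-x^{1/u}\ge(1-x)/u$ for $0<x<1$. With $u=\sqrt k$,
$$\Pr(V>1/n)\le\{n\sqrt k(A+1)\}^{\sqrt k}(1+\sqrt k/A)^{-k}\le n^{-k/9}$$
for all $n$ beyond a bound that depends only on $A$. Integrate over $\theta$ and $\eta$, and apply (3). ∎

**Lemma 4.** *Let $w^*(x)=\sum_{j\le k}q_j1\{x\ge z_j\}$, with $q_j\ge0$, $\sum q_j=1$ and $z_j\in\mathcal X\cup\{a\}$. Let $v^*=v(\theta_1,w^*)$ and $0<\delta<1$, and suppose $\|F_\theta-F_{\theta_1}\|\le\delta$ for $\theta\in\Theta_1$. Given $x_1,\dots,x_n$, let $I_1,\dots,I_k$ be sets such that every $z\in I_j$ satisfies*
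$$|\bar F_{\theta_1}(z)-\bar F_{\theta_1}(z_j)|\le\delta,\qquad1\{x_i\ge z\}\ge1\{x_i\ge z_j\}\quad(i\le n).\tag{5}$$
*Then, with $A=\alpha(\mathcal X)$,*
$$\int_{v\ge v^*-3\delta}\prod_ip_{\theta,w}(x_i)\,d(\pi\times D_\alpha)\ge\Big(\frac\delta2\Big)^A\prod_j\frac{\delta\alpha(I_j)}{2k}\ \prod_i\frac{(1-\delta)w^*(x_i)}{v^*+3\delta}\int_{\Theta_1}\prod_if_\theta(x_i)\,d\pi .$$

**Proof.** By Sethuraman (1994), $w(x)=\sum_jW_j1\{x\ge Y_j\}$. The $Y_j$ are i.i.d. $\alpha/A$, and the $W_j$ are independent of them and come from $Beta(1,A)$ stick breaking. With $T_j=1-W_1-\dots-W_j$, the density of $(W_1,\dots,W_k)$ is
$$A^kT_k^{A-1}\Big/\prod_{j<k}T_j\ \ge\ A^kT_k^A .$$
Consider the event that $Y_j\in I_j$ and $0\le W_j-(1-\delta)q_j\le\delta/(2k)$ for all $j\le k$. On it $T_k\ge\delta/2$, so its probability is at least $(\delta/2)^A\prod_j\{\delta\alpha(I_j)/(2k)\}$.

On this event $w=(1-\delta)\sum_{j\le k}q_j1\{\cdot\ge Y_j\}+\delta w'$ for a distribution function $w'$. By (5), $w(x_i)\ge(1-\delta)w^*(x_i)$ and $|v(\theta_1,w)-v^*|\le2\delta$. Hence $|v(\theta,w)-v^*|\le3\delta$ on $\Theta_1$, and the bound follows. ∎

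**Lemma 5.** *Let $z_j=\inf\{x:w_0(x)>(j-1)^2/k^2\}$ and $w_k(x)=k^{-2}\sum_{j\le k}(2j-1)1\{x\ge z_j\}$. Then $w_k\ge w_0$, and*
$$\|P_{\theta_0,w_k}-P_0\|\le\frac2{kv_0},\qquad\int\frac{p_0^2}{p_{\theta_0,w_k}}\,d\nu\le1+\frac4{k^2v_0^2}.$$

**Proof.** The quantity $k\sqrt{w_k(x)}$ counts the $z_j\le x$. Hence $w_k\ge w_0$ everywhere, and $\sqrt{w_k}\le\sqrt{w_0}+1/k$ a.e. So $v^*=v(\theta_0,w_k)$ lies in $[v_0,v_0+2/k]$, and $p_{\theta_0,w_k}\ge(v_0/v^*)p_0$. This gives the first bound.

Next, $J=\int_{w_k>0}(w_k-w_0)^2w_k^{-1}\,dF_0\le4/k^2$. The integral in the second bound equals $v^*(2v_0-v^*+J)/v_0^2$, which is at most $1+J/v_0^2$. ∎

**Lemma 6.** (a) *Under A1 and A2, $\Lambda_n(v\ge v_0/2)\ge e^{-n\epsilon}$ eventually, for every $\epsilon>0$.*

(b) *Under Q1 and Q2, $\Lambda_n(v\ge v_0-3n^{-3})\ge e^{-Cb_n}$ eventually, for some $C$.*

**Proof.** We have $\|F_\theta-F_0\|=\int(f_0-f_\theta)_+d\nu\le\rho(\theta)$. So Lemma 4 applies with $\theta_1=\theta_0$, $w^*=w_k$ and $\Theta_1=\{\rho<\delta\}$. Let $g(x)$ be the $\pi$-average of $|\log(f_0/f_\theta)(x)|$ over $\Theta_1$. Then $E_0g\le\delta/v_0$. By Jensen's inequality, (4) and Lemma 5, eventually, for any sets $I_j$ satisfying (5),
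$$\begin{aligned}\log\int_{v\ge v_0-3\delta}R_n\,d(\pi\times D_\alpha)\ge{}&-2\log n-\frac{4n}{k^2v_0^2}+n\log\frac{(1-\delta)v_0}{v_0+3\delta}-\sum_{i\le n}g(X_i)\\&+\log\pi(\Theta_1)+A\log\frac\delta2+\sum_{j\le k}\log\frac{\delta\alpha(I_j)}{2k}.\end{aligned}\tag{6}$$

(a) Fix a large $k$, put $\delta=1/k$, and let $\alpha=\alpha_\eta$ be as in A1. In the discrete case take $I_j=\{z_j\}$. In the continuous case, if $z_j>a$, take a short fixed interval with right endpoint $z_j$. If $z_j=a$, take $I_j=(a,\min_{i\le n}X_i]$. In this last case $w_0>0$ on $\mathcal X$, so $\min_iX_i\to a$ and (5) holds eventually. Moreover, by A1,
$$|\log\alpha(I_j)|\le\max_{i\le n}|\log\alpha(X_i)|=o(n)\quad a.s.$$

Divided by $n$, the right side of (6) thus has lower limit at least $-C/k$, with $C$ depending only on $v_0$. Choose $k>C/\epsilon$. Then $e^{n\epsilon}$ times the integral in (6) tends to infinity a.s., for every $\eta$ in the set of A1. Fubini's theorem and Fatou's lemma give (a).

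(b) Take $k=\lceil(n/\log n)^{1/3}\rceil$ and $\delta=n^{-3}$. In the continuous case, let $I_j$ be the interval of $F_0$-mass $\delta$ with right endpoint $z_j$. If there is no such interval, use the initial interval of $F_0$-mass $\delta$. Eventually the latter contains none of $X_1,\dots,X_n$, since the probability that it contains one is at most $n^{-2}/v_0$. In the discrete case take $I_j=\{\min(z_j,t)\}$, where $t$ is the first point with $\bar F_0(t)\le\delta$.

In both cases (5) holds eventually, and $\alpha_\eta(I_j)\ge c\delta^d$ on the set in Q1. After shrinking that set we may assume that $\alpha_\eta(\mathcal X)$ is bounded on it. Also $\sum_ig(X_i)\le1$ eventually, because its mean is at most $n^{-2}/v_0$. By Q2, the right side of (6) is at least $-C(n/k^2+k\log n)$, uniformly on the set. This proves (b). ∎

For $\beta<1$, Lemmas 1 and 6 show that, eventually,
$$Z_n\ge e^{-n\epsilon}\ \text{ under A1, A2};\qquad Z_n\ge e^{-C(b_n+n^\beta)}\ \text{ under Q1, Q2}.\tag{7}$$

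**Lemma 7.** *If $d_1(P_{\theta,w},P_0)\le\bar F_0(t)/2$, then $\Delta_t(\theta)\le\log\{2/\min(v,v_0)\}$.*

**Proof.** Since $w$ is nondecreasing and at most one,
$$\bar F_\theta(x)\le P_{\theta,w}[x,\infty)\le\bar F_\theta(x)/v .\tag{8}$$
The same holds at the truth. For $x\le t$ the hypothesis therefore places $P_{\theta,w}[x,\infty)/P_0[x,\infty)$ in $[1/2,2]$. Hence $v/2\le\bar F_\theta(x)/\bar F_0(x)\le2/v_0$. ∎

The remaining lemmas concern the Normal Example. An affine change of $x$ preserves its class of priors, so we take $\theta_0=(0,1)$ there.

**Lemma 8.** *The Normal Example satisfies all the assumptions of Section 3. Moreover, for each neighborhood $U$ of $\theta_0$ there is $c>0$ such that $\inf_{\theta\notin U}\Delta_t(\theta)\ge ct$ for $t\ge4$.*

We now construct a competitor to $\theta_0$. Let $\psi=\phi/\Phi$, where $\phi$ is the standard normal density. By Sampford (1953), $\psi$ is convex and $-1<\psi'<0$. Fix $L\ge1$ and let
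$$w_0(x)=\Phi(sx+y),\qquad0<s\le1/2,\quad s\psi(y)\le L.\tag{9}$$
Define $\theta_1$ by
$$f_{\theta_1}(x)\propto\phi(x)\exp\{s\psi(y)x+s^2\psi'(y)x^2/2\}.$$
This normal density has mean in $(0,L]$ and variance in $[4/5,1]$. We have $p_0\propto f_{\theta_1}e^G$, where $G(0)=0$ and
$$0\le G'(x)=s\{\psi(sx+y)-\psi(y)-\psi'(y)sx\}\le s^2|x|.\tag{10}$$
Thus $e^G$ is nondecreasing, and for small $s$ it is nearly constant over the bulk of the data. It resembles the second mode seen by Lee and Berger (2001). Being unbounded, it is not a multiple of a weight function, but its truncations are.

From $|G(x)|\le s^2x^2/2\le x^2/8$ we obtain constants $C_L,c_L>0$, depending only on $L$, such that
$$p_0(x)\le C_Le^{-x^2/4}\ \text{ on }\mathbb R,\qquad p_0\ge c_L\ \text{ on }[0,1].\tag{11}$$

**Lemma 9.** *Assume (9) and $\beta(1+5s^2)<1/3$. Let $\tau>0$ satisfy $G'(x)\le\tau(1+x^2)$ for all $x$. Then $Z_n\ge\exp(-C\tau^{2/3}b_n)$ eventually, where $C$ depends only on $L$ and the prior.*

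**Proof.** Put $k=\lceil\tau^{2/3}(n/\log n)^{1/3}\rceil$, $t=3\sqrt{\log n}$ and $\delta=n^{-3}$.

*Step 1: approximation.* Choose $-t=u_1<\dots<u_k=t$ so that the numbers $u_j/(1+|u_j|)$ are equally spaced. For large $n$ all cells have length at most one, and the cell containing $x$ has length at most $4(2+|x|)^2/k$. Let $G^*=G(u_j)$ on $[u_j,u_{j+1})$, with $G^*=G(-t)$ below $-t$ and $G^*=G(t)$ from $t$ on. The error $e_n=G-G^*$ satisfies
$$|e_n(x)|\le4\tau(2+|x|)^4/k\le1\quad(|x|\le t),\qquad|e_n(x)|\le x^2/8\quad(|x|>t).$$
Let $w^*=e^{G^*-G(t)}$ and $p^*=p_{\theta_1,w^*}$. Then $p^*\propto p_0e^{-e_n}$, so by (11),
$$\int\frac{p_0^2}{p^*}\,dx=E_0e^{e_n}\,E_0e^{-e_n}\le(E_0\cosh e_n)^2\le\exp(C\tau^2/k^2+C/n).$$
Since $G^*\ge0$ on $[1,\infty)$ and $G(t)\le4.5s^2\log n$, we have $v^*=v(\theta_1,w^*)\ge2n^{-5s^2}$ for large $n$. In particular $n\delta/v^*\to0$.

*Step 2: prior mass.* Apply Lemma 4 with $z_1=-\infty$ and $I_1=(-\infty,-t]$, and with $z_j=u_j$ and $I_j=[u_j-\delta,u_j]$ for $j\ge2$. We have $f_{\theta_1}\le1$ and $F_{\theta_1}(I_1)\le\Phi(-t)\le n^{-9/2}$. By (8), $P_0(I_1)\le n^{-9/2}$ too. Hence (5) holds eventually. For $\eta$ in a fixed compact set of positive $\mu$-probability, $\alpha_\eta(I_j)\ge n^{-C}$ for all $j$.

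Let $\Theta_1$ be the ball of radius $n^{-4}$ about $\theta_1$. On it $|\log(f_\theta/f_{\theta_1})(x)|\le Cn^{-4}(1+x^2)$. Thus eventually $\|F_\theta-F_{\theta_1}\|\le\delta$ and $\prod_i(f_\theta/f_{\theta_1})(X_i)\ge1/2$ on $\Theta_1$. Also $\pi(\Theta_1)\ge n^{-9}$ for large $n$. Lemma 4 and (4) now give, eventually,
$$\Lambda_n(v\ge n^{-5s^2})\ge\exp(-Cn\tau^2/k^2-Ck\log n)\ge\exp(-C'\tau^{2/3}b_n).$$

*Step 3: the prior on $N$.* By Lemma 1, $-\log m_n(n^{-5s^2})=O(n^{\beta(1+5s^2)}+\log n)=o(b_n)$. The lemma follows from (2). ∎

**Lemma 10.** *Assume (9). Let $0<\zeta\le1$, and suppose $(\log(f_\theta/p_0))'\le-\zeta$ on $[0,1]$ for all $\theta\in\Theta'$. Then $\Lambda_n(\theta\in\Theta')\le\exp(-c\zeta^{2/3}b_n)$ eventually, where $c>0$ depends only on $L$.*

**Proof.** Let $\theta\in\Theta'$, let $\tilde w$ be a step weight function with at most $k$ jumps, and put $g=p_{\theta,\tilde w}/p_0$. Divide $[0,1]$ into $2k$ equal cells, and choose $k$ of them whose interiors contain no jump. On each chosen cell, either $g=0$ or $(\log g)'\le-\zeta$. In both cases $|\log g|\ge\zeta/(8k)$ on at least half of the cell, and there $|g-1|\ge\zeta/(16k)$.

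By (11), the integral of $|p_{\theta,\tilde w}-p_0|$ over the chosen cells is therefore at least $c_L\zeta/(64k)$. Each of the sets $\{g>1\}$ and $\{g<1\}$ meets each chosen cell in an interval. Hence
$$d_k(P_{\theta,\tilde w},P_0)\ge c_0\zeta/k,\qquad c_0=c_L/128 .$$

Take $k=\lfloor\{c_0^2\zeta^2n/(1800\log n)\}^{1/3}\rfloor$ and $t_n=c_0\zeta/(3k)$, so that $nt_n^2\ge200k\log n$. For large $n$, every $(\theta,w)\in S_n$ with $\theta\in\Theta'$ has $d_k(P_{\theta,w},P_0)\ge3t_n-1/n>2t_n$. Lemmas 2 and 3 give $\Lambda_n(\theta\in\Theta')\le n^{-k}+n^{-k/10}$ eventually. ∎

**Proof of Theorem 1.** For fixed $t>0$, Lemma 2 and (2) give $\Pi_n\{d_1(P_{\theta,w},P_0)>2t\}\le e^{-nt^2/200}/Z_n$ eventually. By (1), (3) and Lemma 1, $\Pi_n(|vN/n-1|>\epsilon)\le2n^2e^{-cn}/Z_n$ eventually. Both bounds tend to zero by (7). Finally, convergence in $d_1$ implies weak convergence. ∎

**Proof of Theorem 2.** Suppose that $b_n/n\le\epsilon_n^2\le1$ and $Z_n\ge e^{-n\epsilon_n^2}$ eventually. We show that $\Pi_n(\|P_{\theta,w}-P_0\|>M\epsilon_n)\to0$ a.s., with $M$ depending only on $r$ and $v_0$. Both assertions then follow from (7), the first by taking $\epsilon_n$ constant.

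Let $k=\lceil20n\epsilon_n^2/\log n\rceil$. Then $k\ge20/\epsilon_n$, and Lemma 3 gives $\Lambda_n(S_n^c)\le e^{-2n\epsilon_n^2}$ eventually.

For $(\theta,w)\in S_n$ we use, following Yatracos (1985), the set on which one approximating density exceeds another. The functions $\tilde w$ and $w_k$ are both constant on each of at most $2k+1$ intervals that partition $\mathcal X$. By B2, the set $\{p_{\theta,\tilde w}>p_{\theta_0,w_k}\}$ is a union of at most $\ell=r(2k+1)$ intervals. Evaluating $P_{\theta,w}-P_0$ on it and using Lemma 5, we get
$$d_\ell(P_{\theta,w},P_0)\ge\|P_{\theta,w}-P_0\|-\frac2n-\frac4{kv_0}.$$
For large $M$, the right side exceeds $M\epsilon_n/2$ whenever $\|P_{\theta,w}-P_0\|>M\epsilon_n$.

Since $\ell\log n\le120rn\epsilon_n^2$, Lemma 2 applies with $t_n=M\epsilon_n/4$ for large $M$. It bounds the $\Lambda_n$-mass of this part of $S_n$ by $e^{-2n\epsilon_n^2}$. The posterior probability in question is thus eventually at most $2e^{-n\epsilon_n^2}$. ∎

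**Proof of Theorem 3.** For fixed $v$, Lemma 1 gives $\log m_n(v)\sim-\kappa(n/v)^\beta$. Let $0<v_1<v_2<v_0$. By (3) and Lemma 6(b), eventually
$$\Pi_n(v\le v_1)\le n^2e^{Cb_n}\,m_n(v_1)/m_n(v_2).$$
This tends to zero because $b_n=o(n^\beta)$.

In view of Theorem 1, it now suffices to prove a deterministic statement. Let $(\theta^j,w^j)$ be any sequence with $d_1(P_{\theta^j,w^j},P_0)\to0$ and $\liminf v^j\ge v_0$, where $v^j=v(\theta^j,w^j)$. We claim that $\theta^j\to\theta_0$, $v^j\to v_0$ and $\int|w^j-w_0|\,dF_0\to0$.

By Lemma 7, $\limsup_j\Delta_t(\theta^j)\le\log(2/v_0)$ for every $t$. So T1 gives $\theta^j\to\theta_0$. By Helly's theorem, every subsequence has a further subsequence along which $w^j$ converges pointwise to some $w\le1$. Along it, T2 gives $w^jf_{\theta^j}\to wf_0$ in $L_1(\nu)$. Hence $v^j\to v:=\int w\,dF_0\ge v_0$, and $wf_0/v=p_0$ a.e.

Thus $w=(v/v_0)w_0$ holds $F_0$-a.e. Since $w\le1$ and $w_0(x)\to1$ as $x\to\infty$, we must have $v=v_0$ and $w=w_0$, $F_0$-a.e. This proves the claim. The assertion about $N$ follows from $vN/n\to1$, $v\to v_0$ and $n/N_0\to v_0$. ∎

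**Proof of Theorem 4.** *Part* (a). By Theorem 3, only $\beta=1/3$ remains. In that case $Z_n\ge e^{-Cb_n}$ eventually, while Lemma 1 gives $m_n((\log n)^{-3})\le\exp(-cn^{1/3}\log n)$ for large $n$. By (3), $\Pi_n\{v\le(\log n)^{-3}\}\to0$ a.s.

Let $t_n=\frac12\sqrt{\log n}$, so that $\bar F_0(t_n)=n^{-1/8+o(1)}$. By Theorem 2 and Lemma 7, the posterior probability that $\Delta_{t_n}(\theta)\le\log\{2(\log n)^3\}$ tends to one. This bound is $o(t_n)$, so Lemma 8 gives $\theta\to\theta_0$ in the posterior.

*Part* (b), $\beta<1/3$. Under the hypotheses of Lemmas 9 and 10, eventually
$$\Pi_n(\theta\in\Theta')\le\exp\{-(c\zeta^{2/3}-C\tau^{2/3})b_n\},\tag{12}$$
where $c$ and $C$ do not depend on $s$ or $y$. Put
$$L=2+\sup_{\theta\in K,\ 0\le x\le1}|(\log(f_\theta/f_0))'(x)| .$$
For each $s$ choose $y$ with $s\psi(y)=L$, which is possible because $\psi$ maps $\mathbb R$ onto $(0,\infty)$. On $[0,1]$ we have $(\log w_0)'=s\psi(sx+y)\ge L-1$. We may therefore take $\Theta'=K$ and $\zeta=1$. By (10) we may take $\tau=s^2$. For small $s$ we have $\beta(1+5s^2)<1/3$, and the bound (12) tends to zero.

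*Part* (c). Here $y=0$ and $L=1$. Since $\psi$ is smooth with bounded derivative, $\psi(u)-\psi(0)-\psi'(0)u\le C_1u^2$ for all $u$, with $C_1$ an absolute constant. So $\tau=C_1s^3$ is admissible. On $[0,1]$ we have $(\log w_0)'\ge s\phi(1)>s/5$. So $\zeta=s/10$ is admissible on the neighborhood
$$U=\Big\{\theta:\sup_{0\le x\le1}|(\log(f_\theta/f_0))'(x)|<s/10\Big\}.$$
As $s\to0$, $\zeta^{2/3}$ has order $s^{2/3}$ and $\tau^{2/3}$ has order $s^2$. For small $s$, (12) therefore gives $\Pi_n(\theta\in U)\to0$ a.s.

Given $\epsilon>0$, Lemmas 7 and 8 provide a $t$ such that $v\ge\epsilon$ and $d_1(P_{\theta,w},P_0)\le\bar F_0(t)/2$ together imply $\theta\in U$. By Theorem 1, $v\to0$ in the posterior. Since $vN/n\to1$, it follows that $N/N_0\to\infty$.

*Part* (b), $\beta\ge1$. The posterior of $(\theta,w)$ has $\lambda$-density proportional to
$$Q_n(v)\prod_iw(X_i)f_\theta(X_i),\qquad Q_n(v)=\sum_{j\ge0}\frac{\pi_1(n+j)}{\pi_1(n)}\binom{n+j}n(1-v)^j .$$
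Since $\pi_1(n+j)/\pi_1(n)\le e^{-\kappa j}$, we have $1\le Q_n\le(1-e^{-\kappa})^{-n-1}$.

Take $w_0=1_{[t,\infty)}$ with $t>0$. Then $X_i-t$ is stochastically smaller than a half-normal variable, so $E_0(X_i-t+1)^2<4$. The set where $w(0)\ge1/2$, $|\xi-t|<1$ and $1<\sigma<2$ has positive prior probability. On it, $w(x)f_\theta(x)\ge e^{-(x-t+1)^2/2}/12$ for $x\ge t$. By the strong law, eventually
$$\Pi_n(\theta\in K)\le C\Big(\frac{12e^2}{1-e^{-\kappa}}\sup_{\theta\in K,\ x\ge t}f_\theta(x)\Big)^n ,$$
with $C$ independent of $n$. The supremum tends to zero as $t\to\infty$, so a large $t$ completes the proof. ∎

## Appendix

**Proof of Lemma 1.** The function $h$ is nonincreasing and at most one on $[1,\infty)$, and $N_{n,v}$ is stochastically decreasing in $v$. This gives the first assertion. The variable $vN_{n,v}$ is a sum of $n$ i.i.d. positive variables $Y$ with $EY=1$ and $\Pr(Y>1+x)\le e^{-x}$. Bernstein's inequality gives the deviation bound, with $c$ independent of $v$. The bounds on $m_n$ follow from the monotonicity of $h$. ∎

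**Proof of Lemma 8.** B1 and T2 are clear. B2 holds with $r=2$, since $\log(f_\theta/f_0)$ is a polynomial of degree at most two. Q2 holds because $\rho(\theta)\le C|\theta-\theta_0|$ near $\theta_0$.

For Q1, restrict $\eta$ to a compact set of positive probability. Let $F_0(I)=u>0$ and $y=\{2\log(4/u)\}^{1/2}$. Then $I\cap[-y,y]$ has $F_0$-mass at least $u/2$, and hence length at least $u/2$. On it the density of $\alpha_\eta$ is at least $ce^{-Cy^2}=c(u/4)^{2C}$. This proves Q1. Conditions A1 and A2 follow from Q1 and Q2.

Finally, $\bar F_\theta(x)=\bar F_0(x+g(x))$, where $g(x)=(x-\xi)/\sigma-x$ is affine. Let $t\ge4$. If $|g(t/2)|$ and $|g(t)|$ are at most $\epsilon$, then $|g(0)|\le3\epsilon$ and $|g'|\le\epsilon$. For a small $\epsilon=\epsilon(U)<1$ this forces $\theta\in U$. So for $\theta\notin U$ we have $|g|>\epsilon$ at $t/2$ or at $t$. The function $-\log\bar F_0$ is increasing, with derivative at least $x$ at $x$. Hence $\Delta_t(\theta)\ge\epsilon(t/2-1)\ge\epsilon t/4$, which also proves T1. ∎

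**Proof of Proposition 1.** Fix $t\in\mathcal X$. Let $\alpha_2$ be the restriction of $P_0$ to $(a,t]$, with total mass $A<1$. Put $M_{j,n}=\int R_n\,dD_{\alpha_j}$.

Under $D_{\alpha_2}$ we have $w=1$ on $[t,\infty)$. For $t'>t$, the ratio of the probabilities of $(t,t']$ and $(t',\infty)$ is then the same under $P_{\theta,w}$ as under $F_0$. Under $P_0$ it is strictly smaller. Hence these laws all lie outside some weak neighborhood of $P_0$, and it suffices to show that $\limsup M_{2,n}/M_{1,n}=\infty$ a.s.

Let $b=\alpha_2(\min_{i\le n}X_i)$. By the Borel–Cantelli lemma, $b\ge n^{-3}$ eventually. Since $p_{\theta,w}/p_0\ge v_0w$, the moments of the beta distribution give, eventually,
$$M_{2,n}\ge v_0^n\prod_{i=0}^{n-1}\frac{b+i}{A+i}\ge\frac{v_0^nb}n\ge v_0^nn^{-4}.$$

Take $c>\log(1/v_0)$ and let $B_n=\{x:\alpha_1(x)\le e^{-cn}\}$. For large $n$ this is an initial subinterval of $(a,t]$. Write $w(B_n)$ for its mass under the distribution $w$. Then $P_{\theta,w}(B_n)\le w(B_n)/\{w(t)\bar F_0(t)\}$. Under $D_{\alpha_1}$, the mean of $w(B_n)/w(t)$ is $\alpha_1(B_n)/\alpha_1(t)$. It follows that
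$$E_0\big[M_{1,n}1\{X_n\in B_n\}\big]\le Ce^{-cn}.$$
So eventually $M_{1,n}\le n^2e^{-cn}$ whenever $X_n\in B_n$. The divergence of the logarithmic moment gives $\sum_nP_0(B_n)=\infty$. By the second Borel–Cantelli lemma, $X_n\in B_n$ infinitely often, and along these $n$ we have $M_{2,n}/M_{1,n}\to\infty$. ∎
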